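\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,framed}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mr}{\mathcal{M}_{rand}}
\newcommand{\Md}{\mathcal{M}_{det}}
\newcommand{\Mc}{\mathcal{M}_{clock}}

\begin{document}
\mainmatter

\title{Truthful Online Double Auctions with Patient Sellers: Sharper Competitive Ratios, and Budget Balance under Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truthful Online Double Auctions with Patient Sellers}
\institute{}
\maketitle

\begin{abstract}
We consider prior-free double auctions in which $k$ patient sellers, each holding one identical item, face unit-demand buyers who arrive online. When at most $k$ buyers arrive, in adversarial order, Zhao, Zhang and Perrussel gave a truthful mechanism that is $2$-competitive for social welfare. Under the same assumptions we lower the ratio to $3/2$ with a deterministic truthful mechanism, and to $1.1746$ with a mechanism that is truthful in expectation. For even $k$, no online algorithm beats $4-2\sqrt2\approx1.1716$, even without incentive constraints. When a known number of buyers arrive in random order, the same authors obtained a $1-O(1/\sqrt k)$ fraction of the optimal welfare, allowing a deficit. We obtain this rate with a universally truthful mechanism whose budget is exactly balanced. With a different setting of its parameter, the mechanism obtains a $1-O(1/\sqrt q)$ fraction of the optimal gain from trade, where $q$ is the unknown number of efficient trades.
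\end{abstract}

\section{Introduction}
In an online double auction, a buyer may have to be served or turned away before later bids are known. Both sides are strategic, and traders can misreport when they are available as well as what an item is worth to them. Without restrictions on the market, no deterministic truthful mechanism guarantees a constant fraction of the optimal welfare~\cite{ZZP}.

Zhao, Zhang and Perrussel~\cite{ZZP} identified two tractable environments, in both of which the $k$ sellers are patient. If the demand is at most the supply, their greedy mechanism is truthful and $2$-competitive. If a known number of buyers arrive in random order, their reduction to one-sided auctions gives the ratio $1+O(1/\sqrt k)$. They gave no lower bound for the first environment, and they left budget balance as a problem for further work. This paper improves their results in both environments.

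\subsection{Contributions}
Suppose first that at most $n$ buyers arrive in adversarial order, where the bound $n$ is known and $2\le n\le k$. Taking $n=k$ gives exactly the assumption of~\cite{ZZP}. Define
\begin{equation}\label{eq:c}
\varphi(a)=\sqrt{\frac{k-a}{a}}+\sqrt{\frac{k}{n-a}},\qquad
c(n,k)=1+\max_{a\in\{1,\dots,n-1\}}\frac1{\varphi(a)^2}.
\end{equation}
Our main result is a mechanism that is truthful in expectation and has competitive ratio
\[
c(n,k)\le 1+0.1746\,n/k .
\]
For even $n=k$, this is within $0.3\%$ of a lower bound that holds for all online algorithms. For every $2\le n\le k$, it is exactly optimal among \emph{first-come} mechanisms, a class defined in Section~\ref{sec:pre} that contains the greedy mechanism. We also give a deterministic truthful mechanism with ratio $3/2$, while no deterministic algorithm beats $\sqrt2$ at $n=k=2$. Like the greedy mechanism, these two mechanisms may run a deficit. Both are built by cutting the market into layers in which every ask is $0$ or $1$, and adding up the prices of the layers.

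Suppose next that a known number of buyers, possibly more than $k$, arrive in random order. We give a mechanism that is truthful in valuations, arrivals and departures for every outcome of its coins, and in which every buyer pays exactly what his seller receives. It has one parameter. One setting gives a $1-O(1/\sqrt k)$ fraction of the optimal welfare, so budget balance costs nothing in the rate. Another gives a $1-O(1/\sqrt q)$ fraction of the optimal gain from trade, without knowledge of the number $q$ of efficient trades.

\subsection{Related Work}
Truthful online double auctions were studied by Blum \textit{et al.}~\cite{BSZ} for valuations in a known range, and by Bredin \textit{et al.}~\cite{BPD} for bounded patience. Selling the items of patient sellers resembles online selling with increasing production costs, where prices that rise with sales are standard~\cite{HK,Tan}; random posted prices for online selection appear in~\cite{Sun}. Those guarantees depend on the cost function or on the range of valuations. We know of no earlier improvement of the ratio $2$ in the model of~\cite{ZZP}.

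Budget-balanced mechanisms for online buyers have since been found in other models. Braun and Kesselheim~\cite{BK} obtain welfare ratio $2$ from known distributions. D\"utting \textit{et al.}~\cite{Dut} use one sample per seller to obtain a ratio tending to about $4.73$ with exact budget balance. They also show that without prior information no constant ratio is possible for truthful budget-balanced bilateral trade, so a guarantee like ours cannot extend to $k=1$. Closest to our second result, Feldman and Gonen~\cite{FG} give a weakly budget-balanced mechanism for random arrivals. For single-unit traders it obtains a $1-O(q^{-1/6})$ fraction of the gain from trade, given an estimate of $q$. Their model is harder in that sellers also arrive online and traders may have several units, and easier in that arrival times are not strategic. Koutsoupias and Lazos~\cite{KL} and Chen \textit{et al.}~\cite{Chen} study an intermediary who holds inventory while both sides arrive in random order.

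Our budget-balanced mechanism borrows several ideas. Pricing each half of a randomly split market from the other half is used in static double auctions by Baliga and Vohra~\cite{BV} and Segal-Halevi \textit{et al.}~\cite{MUDA}. Our closing rule adapts SBBA~\cite{SBBA}, a variant of McAfee's trade reduction~\cite{McAfee}. Learning prices from samples of doubling size follows Kleinberg~\cite{Kle}. Charging a buyer the lowest price of his stay is standard in online mechanism design~\cite{HKP,Parkes}, and letting sellers compete with buyers for the items is the idea of the reduction in~\cite{ZZP}.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:neg} proves the lower bounds. Sections~\ref{sec:adv} and~\ref{sec:ro} treat adversarial and random arrivals respectively. Section~\ref{sec:con} concludes.

\section{Preliminaries and Notations}\label{sec:pre}
We use the model of~\cite{ZZP}. Each of $k$ \textbf{sellers} (she) owns one item, each \textbf{buyer} (he) wants one, and all items are identical. A trader's private type consists of a non-negative valuation, an arrival time and a departure time. A trader may report any valuation, and any sub-interval of the true active period. Reported valuations are called \textbf{asks} and \textbf{bids}. Utilities are quasi-linear. A trade moves an item from an active seller to an active buyer, and decisions cannot depend on traders who have not yet arrived. Ties are broken by a fixed order of identities, and at any instant arrivals are processed before departures.

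Sellers are \textbf{patient}: they are active throughout the period in which buyers arrive. As in~\cite{ZZP}, a seller who reports otherwise is excluded and gains nothing, so only her ask needs to be considered. (If exclusions leave fewer than $n$ sellers, the mechanisms of Section~\ref{sec:adv} make no trades.)

\begin{definition}
A deterministic mechanism is \textbf{truthful} if reporting the true type maximises every trader's utility, whatever the others report. A randomised mechanism is \textbf{universally truthful} if this holds for every outcome of its coins, and \textbf{truthful in expectation} if it holds for the expected utility over its coins.
\end{definition}

A mechanism is \textbf{budget balanced} if in every run the buyers pay exactly what the sellers receive. All our mechanisms are individually rational in every run, that is, a truthful trader never has negative utility.

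The \textbf{social welfare} $W$ is the total valuation of the traders who end up holding items. Its optimum $W^*$ is the sum of the $k$ largest valuations. Subtracting the sum of all sellers' valuations from $W$ and $W^*$ gives the \textbf{gain from trade} $G$ and its optimum $G^*$.

\begin{definition}
A mechanism is \textbf{$c$-competitive} if $\E W\ge W^*/c$ on every instance, where the instance is fixed before the coins are tossed.
\end{definition}

\begin{definition}
A mechanism is \textbf{first-come} if (i) it decides on each buyer at his arrival, using only its coins, the asks, and the ordered list of identities and bids seen so far, and (ii) inserting one more buyer immediately before a buyer never raises the latter's probability of trading.
\end{definition}

The greedy mechanism of~\cite{ZZP} offers each arriving buyer the lowest unsold ask, so it is first-come.

\section{Limits on Competitiveness under Adversarial Arrivals}\label{sec:neg}
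The bounds in this section use neither truthfulness nor budget balance.

\begin{theorem}\label{thm:neg}
Let $2\le n\le k$, and consider a $c$-competitive mechanism for $k$ patient sellers and at most $n$ buyers.
\begin{enumerate}
\item If $n$ is even, then $c\ge1+\varphi(n/2)^{-2}>1+n/(8k)$. In particular, $c\ge4-2\sqrt2$ for even $n=k$.
\item If the mechanism is first-come, then $c\ge c(n,k)$.
\item If it is deterministic and $n=k=2$, then $c\ge\sqrt2$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $c>1$. Put $\gamma=1/c$, and fix an integer $a$ with $n/2\le a<n$ and a number $v\in(0,1)$. There are $a$ asks equal to $0$ and $k-a$ equal to $1$. Identities are assigned to buyers uniformly at random, and each buyer leaves before the next arrives. In instance A, the first $a$ buyers bid $v$ and the other $n-a$ bid $0$. In instance B, the first $n-a$ buyers bid $v$ and the other $a$ bid $1$.

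Let $x_j$ be the probability that the $j$-th buyer trades in A, and let $\bar x$ be the average of $x_1,\dots,x_a$. For $j\le n-a$, the probability in B is also $x_j$. Assume for now that
\begin{equation}\label{eq:front}
x_1+\dots+x_{n-a}\ge(n-a)\bar x .
\end{equation}
Instance A requires $k-a+a\bar xv\ge\gamma(k-a+av)$. Hence $\bar x\ge\gamma-\lambda/v$, where $\lambda=(1-\gamma)(k-a)/a$. In B the optimum is $k$, and each item sold to a buyer of value $v$ loses $1-v$. Therefore
\[
(n-a)(\gamma-\lambda/v)(1-v)\le(1-\gamma)k .
\]
If $\lambda<\gamma$, the choice $v=\sqrt{\lambda/\gamma}$ gives
\[
\sqrt\gamma-\sqrt\lambda\le\sqrt{(1-\gamma)k/(n-a)},
\]
and if $\lambda\ge\gamma$ this inequality is trivial. It says that $\gamma/(1-\gamma)\le\varphi(a)^2$, or equivalently $c\ge1+\varphi(a)^{-2}$.

For $a=n/2$, \eqref{eq:front} is an equality, which proves part~1. For a first-come mechanism, averaging over the identities gives $x_1\ge\dots\ge x_a$, so \eqref{eq:front} holds for every $a\ge n/2$. Moreover, $\varphi$ is minimised at some $a\ge n/2$. Indeed, $d(z)=\sqrt z-\sqrt{z-1}$ is decreasing, so $\varphi(a)-\varphi(n-a)=d(k/(n-a))-d(k/a)>0$ for $a<n/2$. This proves part~2.

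For part~3, take asks $0$ and $1$, and a first bid of $\sqrt2-1$. If it is rejected, let the second bid be $0$; then $W\le1$ and $W^*=\sqrt2$. If it is accepted, let the second bid be $1$; then $W\le\sqrt2$ and $W^*=2$. \qed
\end{proof}

\section{A Near-Optimal Auction when Demand Is at Most Supply}\label{sec:adv}
In this section at most $n$ buyers arrive, where $2\le n\le k$. The asks are $s_1\le\dots\le s_k$, and seller $j$ is the one with ask $s_j$. For $z\ge0$, let $a(z)$ be the number of asks that are at most $z$. We think of \emph{layer} $z$ as a market in which $a(z)$ sellers ask $0$ and the others ask $1$.

\subsection{Specification of $\Mr$}
Let $\gamma=1/c(n,k)$ and $\lambda_a=(1-\gamma)(k-a)/a$ for $0<a<k$. By~\eqref{eq:c},
\begin{equation}\label{eq:gamma}
\sqrt\gamma-\sqrt{\lambda_a}\le\sqrt{(1-\gamma)k/(n-a)}\qquad(0<a<n).
\end{equation}
For $0\le a<k$, $y\ge0$ and $u\in(0,1]$, define
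\[
p_a(y,u)=\begin{cases}
\min\{1,\lambda_a/(\gamma-u)\}&\text{if $u<\gamma$ and $y+u\le a$,}\\
1&\text{otherwise.}
\end{cases}
\]
Put $p_k=0$ and
\[
P(y,u)=\int_0^\infty p_{a(z)}(y,u)\,dz .
\]
This integral is a sum of at most $k$ terms. The function $p_a(y,u)$ is non-increasing in $a$, non-decreasing in $y$ and $u$, and left-continuous in $u$.

The mechanism keeps track of the expected number $y$ of items sold. It turns this fractional allocation into an integral one with a single random offset, as in systematic sampling~\cite{Madow}.

\begin{framed}
\noindent\textbf{The Allocation and Payment Policies of $\Mr$}\\
\rule{\textwidth}{0.5pt}
Draw $U$ uniformly from $(0,1]$ and set $y=0$. When a bid $b$ arrives:
\begin{enumerate}
\item Let $j$ be the least index with $j-1+U>y$, and let $u=j-1+U-y$.
\item If $b\ge P(y,u)$, the buyer receives the item of seller $j$ and pays $P(y,u)$.
\item Whether or not he trades, increase $y$ by
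\[
x=\max\bigl(\{0\}\cup\{u'\in(0,1]:P(y,u')\le b\}\bigr).
\]
\end{enumerate}
At the end, each seller who has sold receives the supremum of the asks with which she would have sold, given $U$ and the other reports.
\end{framed}

The values of $y$ do not depend on $U$. Before each arrival $y\le k-1$, so $j\le k$ and $u$ is uniform on $(0,1]$. The buyer trades exactly when $u\le x$, which has probability $x$. At all times, seller $j$ has sold if and only if $j-1+U\le y$, so no item is sold twice. In step~2 we have $P(y,u)\ge s_j$, because $a(z)\le j-1<y+u$ for $z<s_j$. Thus a bid is never matched to a higher ask. Finally, $x$ is non-increasing in $y$, so $\Mr$ is first-come.

For example, let $n=k=2$, with asks $0$ and $1$. Then $\gamma=(2+\sqrt2)/4$. A first bid close to $0$, which the greedy mechanism would accept, is always rejected. A first bid of $\sqrt2-1$ is accepted with probability $1/2$.

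\subsection{Properties of $\Mr$}
\begin{theorem}\label{thm:truth}
With patient sellers, $\Mr$ is truthful in expectation. Misreporting only the valuation is unprofitable for every value of $U$.
\end{theorem}

The proof is in the Appendix. To analyse welfare, we split every bid among the layers.

\begin{lemma}\label{lem:layer}
Suppose that buyer $i$ trades with probability $x_i$, and that seller $j$ sells with probability $\min\{1,\max\{0,Y-j+1\}\}$, where $Y=\sum_ix_i$. Suppose that each bid can be written as
\[
b_i=e_i+\int_0^{s_k}\beta_i(z)\,dz,
\]
where $\beta_i(z)\in[0,1]$, $e_i\ge0$, and $e_i=0$ unless $x_i=1$. Then $\E W\ge\gamma'W^*$, provided that $0\le\gamma'\le1$ and, for every $z<s_k$,
\begin{equation}\label{eq:layer}
k-\max\{Y,a\}+\sum_ix_i\beta_i\ \ge\ \gamma'\Bigl(k-a+\sum_{i\in I}\beta_i\Bigr).
\end{equation}
Here $a=a(z)$, $\beta_i=\beta_i(z)$, and $I$ consists of the $a$ buyers with the largest $\beta_i$, or of all buyers if there are fewer than $a$.
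\end{lemma}
\begin{proof}
In layer $z$, give buyer $i$ weight $\beta_i$, give the sellers $j>a$ weight $1$, and give the other sellers weight $0$. Integrating a trader's weight gives the valuation, apart from the term $e_i$ for a buyer. The left side of~\eqref{eq:layer} is the expected weight of the final holders, so its integral is $\E W-\sum_ie_i$. Any $k$ traders have total weight at most $k-a+\sum_{i\in I}\beta_i$, so the integral of this quantity is at least $W^*-\sum_ie_i$. Integrating~\eqref{eq:layer} proves the claim. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For $k$ patient sellers and at most $n$ buyers in any order, where $2\le n\le k$, the mechanism $\Mr$ is $c(n,k)$-competitive. Moreover, $c(n,k)\le1+0.1746\,n/k$.
\end{theorem}
\begin{proof}
Let $y_i$ be the value of $y$ when buyer $i$ arrives, and let $x_i$ be his increment. If $b_i\ge s_k=P(y_i,1)$, then $x_i=1$, and we take $\beta_i\equiv1$ and $e_i=b_i-s_k$. Otherwise $x_i<1$ and
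\[
P(y_i,x_i)\le b_i\le P(y_i,x_i+),
\]
where $x_i+$ denotes the limit from the right and we set $p_a(y,0)=0$. So $b_i$ is a convex combination of these two prices. Take $e_i=0$, and let $\beta_i(z)$ be the same convex combination of $p_{a(z)}(y_i,x_i)$ and $p_{a(z)}(y_i,x_i+)$.

Fix a layer $z<s_k$. We verify~\eqref{eq:layer} with $\gamma'=\gamma$.

\emph{Case 1: $Y<a$.} Every buyer has $y_i+x_i<a$. If $x_i<\gamma$, then $\beta_i\le p_a(y_i,x_i+)\le\lambda_a/(\gamma-x_i)$. Hence $x_i\beta_i\ge\gamma\beta_i-\lambda_a$, and this also holds when $x_i\ge\gamma$. The left side of~\eqref{eq:layer} is therefore at least
\[
k-a+\gamma\sum_{i\in I}\beta_i-a\lambda_a=\gamma\Bigl(k-a+\sum_{i\in I}\beta_i\Bigr).
\]

\emph{Case 2: $Y\ge a$.} There are at least $a$ buyers, so $|I|=a$, and~\eqref{eq:layer} is equivalent to
\begin{equation}\label{eq:loss}
\sum_ix_i(1-\beta_i)\le(1-\gamma)k+\gamma\sum_{i\in I}(1-\beta_i).
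\end{equation}
Only buyers with $x_i>0$ and $\beta_i<1$ contribute to the left side. For such a buyer, $p_a(y_i,x_i)\le\beta_i<1$. This forces $a>0$, $\lambda_a<\gamma$, $\beta_i>0$ and $x_i\le\gamma-\lambda_a/\beta_i$. If $i\in I$, his contribution is thus at most $\gamma(1-\beta_i)$. If $i\notin I$, then $a<n$, and by the AM--GM inequality and~\eqref{eq:gamma} his contribution is at most
\[
(\gamma-\lambda_a/\beta_i)(1-\beta_i)\le\bigl(\sqrt\gamma-\sqrt{\lambda_a}\bigr)^2\le\frac{(1-\gamma)k}{n-a}.
\]
At most $n-a$ buyers lie outside $I$, so~\eqref{eq:loss} holds. Lemma~\ref{lem:layer} now gives $\E W\ge\gamma W^*$.

For the numerical bound, put $\alpha=a/n$. Since $k-a\ge k(1-\alpha)$,
\[
\varphi(a)\ge\sqrt{\frac kn}\left(\sqrt{\frac{1-\alpha}{\alpha}}+\frac1{\sqrt{1-\alpha}}\right).
\]
The derivative of the bracket has the sign of $\alpha^{3/2}-(1-\alpha)$. Its minimum is therefore attained where $\alpha^3=(1-\alpha)^2$, at $\alpha=0.5698\ldots$, and equals $2.3935\ldots$. Finally, $2.3935^{-2}<0.1746$. \qed
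\end{proof}

\subsection{A Deterministic Variant}
Layers also give a deterministic mechanism. For $0<a<k$, define
\[
g_1(a)=\frac{k-a}{2a},\qquad
g_{j+1}(a)=g_j(a)\left(1+\frac{3}{2\min\{a,k-j\}}\right)\quad(1\le j<k).
\]
Let $f_j(a)=\min\{1,g_j(a)\}$, and put $f_j(0)=1$ and $f_j(k)=0$.

\begin{framed}
\noindent\textbf{The Allocation and Payment Policies of $\Md$}\\
\rule{\textwidth}{0.5pt}
After $j-1$ sales, an arriving buyer is offered the item of seller $j$ at the price $P_j=\int_0^\infty f_j(a(z))\,dz$. He buys it if his bid is at least $P_j$. At the end, each seller who has sold receives the supremum of the asks with which she would have sold.
\end{framed}

\begin{theorem}\label{thm:det}
For $k$ patient sellers and at most $k$ buyers in any order, the deterministic mechanism $\Md$ is truthful and $3/2$-competitive.
\end{theorem}

The proof is in the Appendix.

\section{A Budget-Balanced Auction for Random Arrivals}\label{sec:ro}
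Now the number $n\ge1$ of buyers is known, and it may exceed $k$. The valuations are arbitrary, and the buyers are assigned to $n$ distinct arrival times in uniformly random order. Departure times may depend on the valuations and on this order, but not on the mechanism's coins.

\subsection{Specification of $\Mc$}
A trader's \textbf{key} is the pair (reported valuation, identity). Keys are ordered lexicographically, and the \emph{value} of a key is its first coordinate. A trader is \emph{above} $\kappa$ if the trader's key exceeds $\kappa$. The mechanism has a parameter $M\in[1,k]$. It splits the market into two rooms, each with a descending clock whose target is set by the other room. For $0<t\le1$ and $y\ge0$, let
\[
\psi_t(y)=y-M-t^{-3/4}\sqrt y .
\]

\begin{framed}
\noindent\textbf{The Allocation and Payment Policies of $\Mc$}\\
\rule{\textwidth}{0.5pt}
Send each trader to one of two rooms by an independent fair coin attached to the trader's identity. Draw a uniformly random priority order of the sellers. A room with $K\ge1$ sellers runs as follows; a room without sellers makes no trades.
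\begin{enumerate}
\item \emph{Tests.} For each $m\in\{1,2,4,\dots\}$ with $m\le n$, run a test as soon as the \emph{other} room has received $m-1$ buyers. Let $t=m/n$. Let $X(\kappa)$ count those $m-1$ buyers who are above $\kappa$, and let $Y(\kappa)$ count the other room's sellers with key at most $\kappa$. The key $\kappa$ \emph{passes} if
\[
X(\kappa)+1\le t\,\psi_t(2Y(\kappa)).
\]
The \emph{target} is the lowest key that has passed a test so far, or $\infty$ if there is none.
\item \emph{Clock.} The clock starts at $\infty$. Whenever the target falls, the clock descends to it at once, crossing keys in decreasing order. An unsold seller or an active buyer is \emph{caught} when the clock reaches that trader's key. A buyer who arrives above the clock is caught on arrival.
\item \emph{Closing.} The $K$-th catch closes the room. The clock stops where it is, and nobody else is caught.
\item \emph{Trades.} A caught seller keeps her item. A buyer among the first $K-1$ catches is a \emph{winner}. At his departure he buys from the first uncaught, unsold seller of the room in the priority order, and pays her the current value of the clock.
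\end{enumerate}
\end{framed}

The tests use only the reports made in the other room, regardless of trades or closing there. Once $\psi_t$ is positive it is increasing, so every key above a passing key also passes. The lowest passing key, if any key passes, belongs to a trader already seen in the other room. After the last arrival the clocks no longer move. All pending trades can therefore be executed at that moment with the same outcome, and sellers need not stay any longer.

\subsection{Key Properties of $\Mc$}
\begin{theorem}\label{thm:clocktruth}
With patient sellers and a known number of buyers, $\Mc$ is feasible, individually rational, budget balanced and universally truthful, for every arrival order.
\end{theorem}
\begin{proof}
The winners and caught sellers of a room number at most $K$ in total, so every winner finds a seller. At a trade, the clock lies between the keys of the seller and the buyer, and the buyer's payment goes to the seller. It remains to prove truthfulness. Fix the coins and the reports of all traders but one. The target of this trader's room, as a function of time, is then fixed.

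Suppose the trader is a seller. Consider the run in which she is never caught, and which follows the rules otherwise. With any ask, the actual run agrees with this one until she is caught. If she does not sell in this run, she never sells. If she sells in it with the clock at $\kappa$, then she actually sells exactly when her key is below $\kappa$, and she receives the value of $\kappa$. So her true ask is optimal.

Suppose the trader is a buyer. We may assume $K\ge2$, as otherwise there are no winners. Consider the run of the room without him, and freeze its clock at its $(K-1)$-th catch, if there is one. Let $\kappa(d)$ be the position of this clock at time $d$. The actual run agrees with this run until he is caught. If he is caught before the freeze, then until his departure his only effect is to add one to the number of catches, so the room closes exactly at the freeze. Consequently, with reported departure $d$, he wins if and only if he arrives before the freeze and his key is above $\kappa(d)$. He then pays the value of $\kappa(d)$. The function $\kappa(\cdot)$ is non-increasing and does not depend on his report. So his true valuation, earliest arrival and latest departure are jointly optimal. \qed
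\end{proof}

For the efficiency analysis, all constants hidden by $O(\cdot)$ are absolute. For integers $1-n\le r\le k$, let $\kappa_r$ be the trader's key that has exactly $k-r$ traders above it. Let $D_r$ be the number of buyers above $\kappa_r$, and let $S_r$ be the number of sellers with key at most $\kappa_r$. The \textbf{number of efficient trades} is $q=D_0=S_0$. We have $S_r-D_r=r$, the number $q$ lies between $D_r$ and $S_r$, and so both are within $|r|$ of $q$.

Consider a test with parameter $t=m/n$, applied to $\kappa_r$, and write $D=D_r$ and $S=S_r$. Then $Y$ is binomial, and $2Y$ has mean $S$ and variance $S$. Given the room of every arrival position, $X$ is hypergeometric with mean $(m-1)D/n$. If we also condition on the position of one buyer of the room being priced, $X$ is hypergeometric with mean $(m-1)D'/(n-1)$, where $D'\in\{D-1,D\}$. (If $n=1$, then $X=0$.) Under either conditioning,
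\begin{equation}\label{eq:mean}
tD-1\le\E X\le tD,\qquad \operatorname{Var}X\le tD.
\end{equation}
For the lower bound in the second case, note that
\[
\frac{(m-1)(D-1)}{n-1}+1-\frac{mD}{n}=\frac{(n-m)(n-D)}{n(n-1)}\ge0 .
\]
We also use the bound $\Pr[X\le\E X-s]\le\exp(-s^2/(2\E X))$ for $s>0$, which holds for hypergeometric variables~\cite[Theorem~2.10]{JLR}.

For integers $r\ge0$, define
\[
\rho(r)=\begin{cases}1&\text{if }r<2M,\\ \min\{1,((q+r)/r^2)^{2/3}\}&\text{otherwise,}\end{cases}
\qquad
\eta=\min\Bigl\{\frac1M,\frac{\sqrt{q+M}}q\Bigr\},
\]
with $\eta=1/M$ if $q=0$. The function $\rho$ is non-increasing. Since $((q+r)/r^2)^{2/3}\le(\sqrt q/r)^{4/3}+r^{-2/3}$, we have
\begin{equation}\label{eq:sum}
\sum_{r=0}^{R}\rho(r)=O(M+\sqrt q+R^{1/3}).
\end{equation}

The next three lemmas show that the target falls quickly, that it rarely falls too far, and that few buyers arrive too late.

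\begin{lemma}\label{lem:high}
Let $0\le r<k$. A given buyer above $\kappa_r$ finds the target of his room above $\kappa_r$ on arrival with probability $O(\rho(r))$.
\end{lemma}
\begin{proof}
Assume $r\ge2M$. Condition on his position and on the rooms of all positions. This determines the parameter $t$ of the last test before he arrives. If $\kappa_r$ fails this test, then by~\eqref{eq:mean} and $S-D=r$,
\[
\frac r2\le r-M<\frac1t+\frac{|X-\E X|}t+|2Y-S|+t^{-3/4}\sqrt{2Y}.
\]
As $D\le S\le q+r$, the right side has second moment $O(t^{-2}+(q+r)t^{-3/2})$. Put $\tau=((q+r)/r^2)^{2/3}$, so that $\tau\ge1/r$. By Markov's inequality, the test fails with probability $O(\min\{1,(\tau/t)^{3/2}\})$.

Let $N$ be the number of buyers of the other room who precede him. His position is uniform, so for each $j\ge0$,
\[
\Pr[N=j]\le\frac1n\sum_{l\ge0}\Pr[\mathrm{Bin}(l,1/2)=j]=\frac2n .
\]
Since $t>(N+1)/(2n)$, it follows that $\Pr[t<w]\le4w$ for all $w>0$. Hence
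\[
\E\min\{1,(\tau/t)^{3/2}\}=\int_0^1\Pr[t<\tau x^{-2/3}]\,dx\le12\tau,
\]
which proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:low}
Let $1-n\le r\le M/2$. Under either conditioning in~\eqref{eq:mean}, the probability that $\kappa_r$ passes some test of the room is $O((D_r+S_r)/(M-r)^2)$.
\end{lemma}
\begin{proof}
Put $g=M-r>0$. By Chebyshev's inequality, $2Y\le S+g/2$ except with probability $4S/g^2$. Note that $S+g/2=D+M-g/2$ and $S+g/2\ge D/2$. If $2Y\le S+g/2$ and $\kappa_r$ passes the test with parameter $t$, then
\[
X+1\le t\,\psi_t(S+g/2)\le tD-t\bigl(g/2+t^{-3/4}\sqrt{D/2}\bigr).
\]
This is impossible if $D=0$. Otherwise, by~\eqref{eq:mean} and the hypergeometric tail bound, it has probability at most
\[
\exp\Bigl(-\frac{tg^2}{8D}-\frac1{4\sqrt t}\Bigr)\le\frac{8D}{g^2}\cdot\frac1t\,e^{-1/(4\sqrt t)} .
\]
The values $1/t$ are at least $1$ and form a geometric sequence with ratio $2$. So these bounds sum to $O(D/g^2)$. \qed
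\end{proof}

Call a buyer \emph{blocked} if at least $K-1$ catches occur in his room before he arrives. In particular, he is blocked if $K\le1$.

\begin{lemma}\label{lem:block}
A given buyer is blocked with probability $O(\eta)$.
\end{lemma}
\begin{proof}
Condition on his position $l$, and put
\[
\delta=1-(l-1)/n,\qquad h=M+\delta q,\qquad r=\lfloor(M-\delta q)/2\rfloor .
\]
We show that he is blocked with probability $O((q+M)/h^2)$. This is trivial for $h<32$, so assume $h\ge32$. We have $1-n\le r\le M/2$, $M-r\ge h/2$ and $D_r+S_r=O(q+M)$. By Lemma~\ref{lem:low}, except with probability $O((q+M)/h^2)$, the clock of his room stays above $\kappa_r$.

Let $V$ count the sellers of his room with key at most $\kappa_r$. Let $Z$ count the buyers of his room who are above $\kappa_r$ and precede him. If the clock stays above $\kappa_r$, at most $K-V+Z$ catches precede him, so he can be blocked only if $V-Z-1\le0$.

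The variables $V$ and $Z$ are independent, and $Z$ is a hypergeometric variable thinned by fair coins. Thus $\E V=S_r/2$, $\E Z\le lD_r/(2n)\le((1-\delta)D_r+1)/2$, and $\operatorname{Var}(V-Z)\le S_r+D_r$. In particular,
\[
\E[V-Z-1]\ge(r+\delta D_r-3)/2 .
\]
If $r<0$, then $r+\delta D_r\ge r+\delta q\ge h/2-1$. If $r\ge0$, then $r+\delta D_r\ge\max\{r,\delta q\}\ge(r+\delta q)/2\ge h/4-1$. In both cases $\E[V-Z-1]\ge h/8-2\ge h/16$, and Chebyshev's inequality gives the claimed bound.

Finally, $\delta$ is uniform on $\{1/n,\dots,1\}$. So the unconditional probability is at most a constant times
\[
\int_0^1\min\Bigl\{1,\frac{q+M}{(M+\delta q)^2}\Bigr\}\,d\delta\le\min\Bigl\{\frac1M,\frac{2\sqrt{q+M}}q\Bigr\},
\]
which is $O(\eta)$. \qed
\end{proof}

For $r\ge0$, let $L_r$ count the traders above $\kappa_r$ who end without an item. For $r\le0$, let $L_r$ count the traders with key at most $\kappa_r$ who end with one. The two definitions agree at $r=0$, and $L_r\le L_0$ for all $r$.

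\begin{lemma}\label{lem:miss}
Let $0\le r<k$. Then $\E L_r=O(\rho(r)+\eta)\,D_r$, and the trader with key $\kappa_{r+1}$ ends without an item with probability $O(\rho(r)+\eta)$.
\end{lemma}
\begin{proof}
Items only move to higher keys. So $L_r$ is the number of buyers above $\kappa_r$ who do not buy from a seller with key at most $\kappa_r$. Suppose a buyer above $\kappa_r$ is not blocked and finds the target at or below $\kappa_r$. Then he is caught on arrival, wins, and buys from such a seller. Lemmas~\ref{lem:high} and~\ref{lem:block} now give the first claim, and the second claim when the trader is a buyer.

Let the trader be a seller, and assume $r\ge2M$. Let $N$ count the buyers above $\kappa_r$ who find their target above $\kappa_r$ on arrival. By Lemma~\ref{lem:high}, $\E N=O(\rho(r))D_r$. Let $V$ count the sellers of her room with key at most $\kappa_r$.

If she sells, the clock is still above $\kappa_r$ at that time. Hence every buyer served in her room so far, including hers, is counted by $N$. Also, none of the $V$ sellers has been caught, so those who precede her in the priority order have all sold. Thus fewer than $N$ of them precede her. Given the rooms and the arrival order, $N$ and $V$ are fixed, and the number who precede her is uniform on $\{0,\dots,V\}$. So she sells with probability at most
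\[
\frac{4\,\E N}{S_r}+\Pr[V<S_r/4]\le O(\rho(r))+\frac4{S_r}=O(\rho(r)),
\]
where we used $S_r\ge\max\{D_r,r\}$ and $\rho(r)\ge1/r$. \qed
\end{proof}

\begin{theorem}\label{thm:clock}
There is an absolute constant $C$ such that, for $k$ patient sellers, a known number of buyers in random order, and any $M\in[1,k]$, the mechanism $\Mc$ satisfies
\[
\E W\ge\Bigl(1-C\Bigl(\frac Mk+\frac1M\Bigr)\Bigr)W^*
\]
and, if $q\ge1$,
\[
\E G\ge\Bigl(1-C\,\frac{M+\sqrt q}{q}\Bigr)G^* .
\]
\end{theorem}
\begin{proof}
Let $v_r$ be the value of $\kappa_r$, so that $W^*=\sum_{r=0}^{k-1}v_{r+1}$. By Lemma~\ref{lem:miss},
\[
W^*-\E W\le\sum_{r=0}^{k-1}v_{r+1}\,O(\rho(r)+\eta).
\]
The sequence $v_{r+1}$ is non-decreasing and $\rho(r)$ is non-increasing. By Chebyshev's sum inequality, \eqref{eq:sum} and $q\le k$, the right side is $O((M+\sqrt k)/k+1/M)\,W^*$. Since $1/\sqrt k\le M/k+1/M$, the first bound follows.

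For the second bound, $G\ge0$ lets us assume $q\ge2$. Put $\Delta_r=v_{r+1}-v_r$. The welfare of any allocation is $kv_{1-n}$ plus the sum, over $r$, of $\Delta_r$ times the number of holders above $\kappa_r$. Applying this to the optimal, final and initial allocations gives
\[
G^*-G=\sum_{r=1-n}^{k-1}\Delta_rL_r,\qquad
G^*=\sum_{r=1-n}^{k-1}\Delta_r\min\{D_r,S_r\}.
\]
Let $\varepsilon=(M+\sqrt q)/q$. It suffices to show that $\E L_r=O(\varepsilon)\min\{D_r,S_r\}$ for each $r$. Put $w=\lfloor q/2\rfloor$. We have $\eta=O(\varepsilon)$. By~\eqref{eq:sum}, $\sum_{r=0}^{w}\rho(r)=O(\varepsilon q)$, and hence $\rho(w)=O(\varepsilon)$.

\emph{Case $r\ge w$.} The claim is immediate from Lemma~\ref{lem:miss}.

\emph{Case $-w\le r<w$.} Here $\min\{D_r,S_r\}\ge q/2$. By Lemma~\ref{lem:miss},
\[
\E L_r\le\E L_0\le\E L_w+\sum_{j=0}^{w-1}O(\rho(j)+\eta)=O(\varepsilon q).
\]

\emph{Case $r<-w$.} Let $F$ be the event that $\kappa_{-w}$ passes a test in either room. By Lemma~\ref{lem:low}, $\Pr[F]=O(1/q)$. Items only move upwards, so $L_r\le S_r$ always, and $F$ contributes $O(S_r/q)$ to $\E L_r$. Outside $F$, no trader with key at most $\kappa_{-w}$ is caught, so $L_r$ counts only unsold sellers.

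Fix a seller with key at most $\kappa_r$, and let $V$ count the sellers of her room with key at most $\kappa_{-w}$. Since $S_{-w}\ge q/2$, Chebyshev's inequality gives $\Pr[V<q/8]=O(1/q)$. Condition on everything except the priority order; this determines $F$ and $V$. Outside $F$, the $V$ sellers are never caught and are treated symmetrically, and at most $L_0$ of them stay unsold. So the probability that $F$ does not occur and she stays unsold is at most $8\,\E L_0/q+O(1/q)=O(\varepsilon)$. Summing over the $S_r$ sellers completes the proof. \qed
\end{proof}

\begin{corollary}
For $k$ patient sellers and a known number of buyers in random order, the universally truthful and budget-balanced mechanism $\Mc$ obtains in expectation
\begin{itemize}
\item a $1-O(1/\sqrt k)$ fraction of the optimal welfare, if $M=\sqrt k$;
\item a $1-O(1/\sqrt q)$ fraction of the optimal gain from trade, if $M=1$ and $q\ge1$.
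\end{itemize}
\end{corollary}

When all asks are zero and buyers leave immediately, both objectives reduce to the multiple-choice secretary problem. Both rates then match the $1-O(1/\sqrt k)$ of Kleinberg's one-sided algorithm~\cite{Kle}.

\section{Conclusion}\label{sec:con}
For patient sellers and demand at most supply, the best competitive ratio, taken in the worst case over $k$, lies between $4-2\sqrt2$ and $1.1746$ for mechanisms that are truthful in expectation. For deterministic truthful mechanisms it lies between $\sqrt2$ and $3/2$. We have not closed either gap. Theorem~\ref{thm:neg} shows that a mechanism which improves on $\Mr$ cannot be first-come.

For a known number of buyers in random order, exact budget balance and universal truthfulness are compatible with the welfare rate $1-O(1/\sqrt k)$. Our rates for welfare and for gain from trade use different values of $M$, and it remains open whether one mechanism attains both. The best budget-balanced ratio under adversarial arrivals is also open.

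\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:truth}}
\begin{proof}
\emph{Buyers.} Given $U$ and his arrival time, a buyer faces a price that does not depend on his bid. So bidding his valuation $v$ is optimal. His expected utility is then $\int_0^1\max\{0,v-P(y,u)\}\,du$, which is non-increasing in $y$. Arriving later can only increase $y$, and his departure time is not used.

\emph{Sellers.} Fix $U$ and the other reports, and let one seller lower her ask. Use primes for the resulting run. We have $a'(z)\ge a(z)$ for all $z$, and so $P'\le P$.

We claim that $y'\ge y$ after every arrival. Suppose this holds before a bid $b$, and let $x$ and $x'$ be the two increments. If $y+x\le y'$, there is nothing to prove. Otherwise, $u=y+x-y'$ lies in $(0,x]$. Since $y'+u=y+x$ and $u\le x$, the definition of $p_a$ gives $p_a(y',u)\le p_a(y,x)$ for all $a$. Thus $P'(y',u)\le P(y,x)\le b$. Hence $x'\ge u$, and $y'+x'\ge y+x$.

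A seller of rank $j$ sells exactly when $j-1+U$ is at most the final value of $y$. Lowering her ask does not increase her rank and does not decrease this value. So she sells for all asks below a threshold and for none above it. The threshold is finite because she is matched only to bids at least as high as her ask. She is paid this threshold when she sells, so her true ask is optimal and gives non-negative utility. \qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:det}}
\begin{proof}
The numbers $f_j(a)$ are non-decreasing in $j$ and non-increasing in $a$. We first show that
\begin{equation}\label{eq:one}
f_j(a)=1\quad\text{whenever } a<j\le k .
\end{equation}
It suffices to prove $g:=g_{a+1}(a)\ge1$ for $0<a<k$. Put $h=k-a$. If $h\ge a$, then $g\ge\frac12(1+\frac3{2a})^a\ge\frac54$. If $h<a$, then, using $h/a=\prod_{j=h}^{a-1}j/(j+1)$,
\[
g=\frac12\Bigl(1+\frac3{2a}\Bigr)^h\prod_{j=h}^{a-1}\frac{j+3/2}{j+1}.
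\]
Since $(j+3/2)^2\ge(j+1)(j+2)$, Bernoulli's inequality gives
\[
4g^2\ge\Bigl(1+\frac{3h}{2a}\Bigr)^2\,\frac{a+1}{h+1}.
\]
For $h\ge2$, the right side is at least $6h/(h+1)\ge4$, because $(1+x)^2\ge4x$. For $h=1$, it is at least $\frac12(a+4+\frac{21}{4a})\ge\frac12(4+\sqrt{21})>4$. This proves~\eqref{eq:one}. In particular, $P_j\ge s_j$.

\emph{Truthfulness.} A buyer faces a price that is independent of his bid and never falls over time, so truthful reporting is optimal. If a seller lowers her ask, no $P_j$ increases. The number of sales then never falls behind that of the original run: whenever the two numbers are equal, a bid accepted in the original run is accepted in the new one. Her rank does not increase either. So she sells for all asks below a finite threshold and for none above it, and she is paid this threshold.

\emph{Welfare.} Let $T$ be the number of sales. We apply Lemma~\ref{lem:layer} with $Y=T$ and $\gamma'=2/3$. For the $j$-th accepted buyer, take $\beta_i(z)=f_j(a(z))$ and $e_i=b_i-P_j$. For a buyer who rejects the price $P_j$, take $\beta_i(z)=(b_i/P_j)f_j(a(z))$ and $e_i=0$.

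In a layer with $a=0$, the left side of~\eqref{eq:layer} equals $k$, so the inequality holds. Now fix $0<a<k$ and write $f_j=f_j(a)$. For $0\le t\le k$, consider the list consisting of $f_1,\dots,f_t$ and $k-t$ copies of $f_{t+1}$. Let $B_t$ be $k-a$ plus the sum of its $a$ largest entries, and let
\[
A_t=k-a+\sum_{j\le\min\{t,a\}}f_j .
\]
By~\eqref{eq:one}, the left side of~\eqref{eq:layer} equals $A_T$. At most $k-T$ buyers are rejected, and each has weight at most $f_{T+1}$. So the bracket on the right side of~\eqref{eq:layer} is at most $B_T$.

We have $B_0=k-a+af_1\le\frac32A_0$. For $1\le t\le a$,
\[
B_t-B_{t-1}=\min\{a,k-t\}(f_{t+1}-f_t)\le\tfrac32f_t=\tfrac32(A_t-A_{t-1}).
\]
For $t>a$, neither $A_t$ nor $B_t$ changes, by~\eqref{eq:one}. Hence $B_T\le\frac32A_T$, which proves~\eqref{eq:layer}. \qed
\end{proof}

\end{document}
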